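# Consistency of trimmed likelihood estimators in generalized linear models and the choice of the dominating measure

Claude

*Autonomous unpublished manuscript*

## Summary

A parameter-free term of the log-likelihood does not affect the maximum likelihood estimator, but it decides which observations a trimmed likelihood (TL) estimator keeps. We ask whether this term can be chosen so that the TL estimator is Fisher consistent at all designs. A necessary and sufficient condition is derived for generalized linear models based on a one-parameter natural exponential family. In a discrete family no dominating measure satisfies it, and in logistic regression and log-linear models even a random term fails. In contrast, for every family with log-concave Lebesgue densities and every fixed trimming proportion, some dominating measure satisfies it. The resulting TL estimator is strongly consistent for i.i.d. explanatory variables and for replicated designs, and it keeps the breakdown bound of Müller and Neykov (2003). The measure depends on the trimming proportion and is obtained as a limit. If at least half of the observations are trimmed, an explicit random term has the same properties.

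*Key words:* Trimmed likelihood estimator, Fisher consistency, breakdown point, dominating measure, log-concave density, logistic regression, log-linear model, designed experiments

*AMS subject classification:* Primary 62J12, secondary 62F35, 62F12

*Running title:* Consistency of trimmed likelihood estimators

## 1 Introduction

Let $\nu$ be a measure on $\mathbb R$ which is not concentrated at one point. Set $\kappa(\theta):=\log\int e^{\theta y}\nu(dy)$, and assume that the interior $\Theta$ of $\{\kappa<\infty\}$ is not empty. The distributions
$$P_\theta(dy):=L_\theta(y)\,\nu(dy),\qquad L_\theta(y):=\exp\{\theta y-\kappa(\theta)\},\qquad\theta\in\Theta,$$
have mean $\mu=\kappa'$ and variance $\sigma^2=\kappa''$. We observe independent $Y_1,\dots,Y_N$, where $Y_n$ has parameter $g(x_n^\top\beta)$, $\beta\in\mathbb R^p$, and $g:\mathbb R\to\Theta$ is a known homeomorphism. The negative log-likelihood is determined only up to an additive term $a$. We allow this term to depend on auxiliary independent variables $U_n$, uniform on $(0,1)$, and write
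$$l_\theta(y,u):=a(y,u)-\log L_\theta(y),\qquad l_n(\beta):=l_{g(x_n^\top\beta)}(Y_n,U_n).$$
With $l_{(1)}(\beta)\le\dots\le l_{(N)}(\beta)$, the trimmed likelihood estimator (Hadi and Luceño 1997, Vandev and Neykov 1998) is
$$TL_h:=\arg\min_\beta\sum_{n=1}^h l_{(n)}(\beta).$$
We assume $h/N\to\alpha\in(0,1)$. Choosing a nonrandom term $a=a(y)$ is the same as choosing the dominating measure $e^a\nu$. The usual choices are Lebesgue or counting measure, and $a=\kappa^*$ with $\kappa^*(y):=\sup_\theta\log L_\theta(y)$. The latter trims the half deviance
$$D(y,\theta):=\kappa^*(y)-\theta y+\kappa(\theta)\ge0 .$$

Müller and Neykov (2003, Theorems 1 and 3) studied the breakdown point $\epsilon^*$ under replacement of responses. If the $l_n$ are nonnegative and have bounded sublevel sets as functions of $x_n^\top\beta$, their result is
$$\epsilon^*(TL_h)\ge\frac1N\min\{N-h+1,\;h-\mathcal N(X)\},\tag{1}$$
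where $\mathcal N(X)$ is the largest number of the $x_n$ in a proper subspace. When discussing binomial models with random totals, they observed that additive terms can change $TL_h$ by reordering the observations. For them this was a technical complication. But (1) holds for a large class of additive terms, so it is natural to ask whether this freedom can be used to make $TL_h$ estimate the true parameter.

Few positive results are available. The normal family gives the least trimmed squares estimator of Rousseeuw (1984). Čížek (2008a) proved consistency of general trimmed estimators under an identification condition, and Čížek (2008b) changed the trimming rule for binary responses. Awasthi et al. (2022) obtained error bounds which tend to zero with the trimming proportion. In general, consistency of robust estimators is obtained from a correction depending on the parameter (Cantoni and Ronchetti 2001, Eguchi and Kano 2001) or from a different loss (Valdora and Yohai 2026). Estimating equations based on the deviance need no correction in the normal, gamma and inverse Gaussian families; see Bianco, García Ben and Yohai (2005) and Kobayashi and Watanabe (2020, 2024). Related exactness properties characterize these three families (Daniels 1980, Bar-Lev, Bshouty and Letac 2002). We know of no other natural exponential family for which a TL estimator has been shown to be consistent at all designs with fixed $\alpha$.

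In this paper we show that every family with log-concave densities has such an estimator, for every $\alpha$. It is enough to change the deviance by a bounded function of the response. In discrete families no dominating measure works.

Section 2 gives the condition for Fisher consistency, and Section 3 applies it to discrete families. Section 4 shows that in log-concave families the condition, together with a lower bound on $l_\theta$, yields strong consistency and (1). It also gives an explicit random term for $\alpha\le1/2$. The main result, a nonrandom term for every $\alpha$, is proved in Section 5.

## 2 Fisher consistency in general exponential families

Throughout, $a$ is a finite Borel function whose negative part is integrable under every $P_\theta$. In this section, integrals are taken with respect to $\nu(dy)\,du$.

Let $\xi$ be a design, that is, a probability measure whose support is finite and spans $\mathbb R^p$. Draw $x$ from $\xi$, and draw $(Y,U)$ from the model with parameter $\beta_0$. The population version of the trimmed sum is
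$$Q(\beta):=\inf\{E[w\,l_{g(x^\top\beta)}(Y,U)];\ 0\le w=w(x,Y,U)\le1,\ Ew=\alpha\}.$$

**Definition 1.** *The term $a$ is Fisher consistent at $\alpha$ if $\beta_0$ is the unique minimizer of $Q$ for every $p$, every design $\xi$ and every $\beta_0$.*

For $q\in\mathbb R$ set $\tau:=e^{a-q}$ and
$$H(\theta,q):=E_\theta\big(1-e^{\,l_\theta-q}\big)_+=\int(L_\theta-\tau)_+ .$$

**Theorem 1.** *The term $a$ is Fisher consistent at $\alpha$ if and only if there is $q\in\mathbb R$ such that*
$$H(\cdot,q)\text{ is constant, and }\ P_\theta(l_\theta<q)\le\alpha\le P_\theta(l_\theta\le q)\ \text{ for all }\theta\in\Theta.\tag{2}$$
*If there is no such $q$, then $\beta_0$ fails to minimize $Q$ in some one-sample or two-sample problem.*

We need two lemmas. Call $w(y,u)$ a *$q$-weight at $\theta$* if $1\{l_\theta<q\}\le w\le1\{l_\theta\le q\}$. Call it *balanced* if $E_\theta[w\,(Y-\mu(\theta))]=0$.

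**Lemma 1.** *If there is a balanced $q$-weight at every $\theta$, then $H(\cdot,q)$ is constant. If $H(\cdot,q)$ is constant, then all $q$-weights are balanced.*

**Proof.** For a $q$-weight $w$ at $\theta$ we have $H(\theta',q)\ge\int w\,(L_{\theta'}-\tau)$, with equality at $\theta'=\theta$. Hence, wherever $H(\cdot,q)$ is differentiable, its derivative equals $E_\theta[w(Y-\mu(\theta))]$ for every such $w$. Moreover $H(\cdot,q)$ is locally Lipschitz, since its increments are bounded by $\int|L_\theta-L_{\theta'}|$. Both assertions follow. ■

The inequality behind the next lemma is the nonnegativity of a $\Psi$-divergence of Eguchi and Kano (2001). In their terms, $H$ is the bias correction.

**Lemma 2.** *Assume (2) and set $M(\theta_0,\theta):=E_{\theta_0}\min\{l_\theta-q,0\}$. Then $M(\theta_0,\theta_0)<0$, and $M(\theta_0,\theta_0)<M(\theta_0,\theta)$ for $\theta\ne\theta_0$.*

**Proof.** Suppose $H(\cdot,q)=0$. By continuity in $\theta$, outside one null set we have $L_\theta\le\tau$ for all $\theta$. Then $l_\theta(y,u)\le q$ implies that $\theta$ maximizes the likelihood of $y$, so that $y=\mu(\theta)$. By (2) every $\mu(\theta)$ is an atom of $\nu$, which is impossible. Thus $H(\cdot,q)>0$, and this gives $M(\theta_0,\theta_0)<0$.

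Set $G_\theta:=\max\{L_\theta,\tau\}$, so that $\min\{l_\theta-q,0\}=\log(\tau/G_\theta)$. We have
$$L_{\theta_0}\log\frac{G_\theta}{G_{\theta_0}}\le G_{\theta_0}\log\frac{G_\theta}{G_{\theta_0}}\le G_\theta-G_{\theta_0}.$$
The first inequality holds because the logarithm is nonnegative where $L_{\theta_0}<G_{\theta_0}$. Integration yields
$$M(\theta_0,\theta_0)-M(\theta_0,\theta)\le H(\theta,q)-H(\theta_0,q)=0.$$
Equality requires $G_\theta=G_{\theta_0}$ almost everywhere, hence $L_\theta=L_{\theta_0}$ on the nonnull set $\{L_{\theta_0}>\tau\}$. If $\theta\neq\theta_0$, strict convexity of $\kappa$ then gives $L_{\theta_1}>L_{\theta_0}$ on this set for the midpoint $\theta_1$. So $H(\theta_1,q)>H(\theta_0,q)$, contrary to (2). ■

**Proof of Theorem 1.** For $0\le w\le1$ with $Ew=\alpha$, and any $q$,
$$E[w\,l]\ge q\alpha+E\min\{l-q,0\},\tag{3}$$
with equality if $1\{l<q\}\le w\le1\{l\le q\}$. Under (2), equality can be attained at $\beta_0$. Since the support of $\xi$ spans $\mathbb R^p$, Lemma 2 gives $Q(\beta)>Q(\beta_0)$ for $\beta\ne\beta_0$.

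Conversely, assume that $\beta_0$ minimizes $Q$ in all one-sample and two-sample problems. Suppose that $Ew=\alpha$ and that $w$ is a $q$-weight at the true parameter in each sample. By (3), $E[w\,l_{g(x^\top\beta)}]$ equals $Q(\beta_0)$ at $\beta_0$, and it is at least $Q(\beta)\ge Q(\beta_0)$ elsewhere. Differentiating with respect to the natural parameter of each sample shows that $w$ is balanced in each sample.

Let $I(\theta)$ be the compact interval of $\alpha$-quantiles of $l_\theta$ under $P_\theta$. For $q\in I(\theta)$, the one-sample problem gives a balanced $q$-weight at $\theta$. Suppose that $\max I(\theta_1)<\min I(\theta_2)$, and take any $q$ strictly between these numbers. Then
$$P_{\theta_2}(l_{\theta_2}<q)<\alpha<P_{\theta_1}(l_{\theta_1}<q).\tag{4}$$
Let $\theta$ be arbitrary. If $P_\theta(l_\theta<q)=\alpha$, then $q\in I(\theta)$. Otherwise we can combine a sample from $P_\theta$ with one from $P_{\theta_1}$ or $P_{\theta_2}$, in such proportions that $w=1\{l<q\}$ has expectation $\alpha$. In both cases there is a balanced $q$-weight at $\theta$.

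By Lemma 1, $H(\theta_1,q)=H(\theta_2,q)$ on an open interval of values $q$. But the sum of $H(\theta,q)$ and its left derivative in $q$ is $P_\theta(l_\theta<q)$, which contradicts (4). Hence the intervals $I(\theta)$ meet pairwise and have a common point $q$. Lemma 1 gives (2) for this $q$. ■

**Example 1 (The three classical families).** Condition (2) holds for every $\alpha$ if the distribution of $l_\theta$ under $P_\theta$ is free of $\theta$. This is the case for $a=\kappa^*$ in the normal, gamma and inverse Gaussian families with known dispersion. With the Lebesgue density of the gamma family, $l_\theta$ is the sum of $\log\mu(\theta)$ and a variable with fixed distribution. There is then no common quantile, and Fisher consistency fails for every $\alpha$.

## 3 Logistic regression and log-linear models

**Theorem 2.** *Let $0<\alpha<1$.*

*(a) If $\nu$ is purely atomic, no nonrandom term is Fisher consistent at $\alpha$.*

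*(b) If $\nu$ is concentrated on $\{0,1,2,\dots\}$ and has atoms at $0$ and $1$, no term $a(y,u)$ is Fisher consistent at $\alpha$. This covers the binomial and Poisson families.*

**Proof.** Assume (2). By Lemma 1, all $q$-weights are balanced.

(a) Let $y$ be an atom with $l_\theta(y)=q$. Comparing $1\{l_\theta<q\}$ with the weight which also includes $y$ gives $y=\mu(\theta)$. Thus $\theta\mapsto l_\theta(y)$ can take the value $q$ only at its minimum. Consequently the set $A$ of atoms with $l_\theta<q$ does not depend on $\theta$, and $P_\theta(l_\theta=q)=0$ for all but countably many $\theta$. By (2) and continuity, $P_\theta(A)=\alpha$ for all $\theta$. Uniqueness of Laplace transforms gives $1_A\nu=\alpha\nu$, a contradiction.

(b) Take a $q$-weight at $\theta$ with $E_\theta w=\alpha$. As it is balanced and $\mu(\theta)\ge P_\theta(Y=1)$,
$$\alpha=\frac{E_\theta[wY]}{\mu(\theta)}\le P\big(l_\theta(1,U)\le q\big)+\frac{E_\theta[Y1\{Y\ge2\}]}{P_\theta(Y=1)}.$$
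Let $\theta\to-\infty$. Then $l_\theta(1,u)\to\infty$ for every $u$, and the last fraction is $O(e^\theta)$. Hence $\alpha=0$, a contradiction. ■

Part (b) uses means close to zero, so it makes no statement about restricted parameter ranges.

## 4 Log-concave models with a random additive term

From now on the family is *log-concave*: $\nu$ has a Lebesgue density $m$ which is positive on an open interval $\mathcal Y$ and zero elsewhere, and $\log m$ is concave on $\mathcal Y$. We use three standard facts.

**(F1)** The set $\{\kappa<\infty\}$ is open, since integrable log-concave functions have exponential tails. Hence $\mu:\Theta\to\mathcal Y$ is a diffeomorphism, whose inverse we denote by $\hat\theta$. For compact $\mathcal Y_0\subset\mathcal Y$ and $K<\infty$, the set $\{\theta;\ \min_{y\in\mathcal Y_0}D(y,\theta)\le K\}$ is a compact subset of $\Theta$. See Barndorff-Nielsen (1978, Chapter 9).

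**(F2)** Convolutions of log-concave densities are log-concave. The $r$-th absolute moment of a log-concave variable with mean $0$ and variance $1$ is bounded by a constant depending only on $r$. See Lovász and Vempala (2007, Section 5). In particular, $|\kappa^{(r)}|\le C_r\sigma^r$ for $r\ge2$.

**(F3)** Chernoff's bound for the two tails gives $P_\theta(D(Y,\theta)\ge d)\le2e^{-d}$.

**Theorem 3.** *Let the family be log-concave. Assume (2), and assume $l_\theta(y,u)\ge\log u-K$ for a constant $K$ and all $\theta,y,u$.*

*(a) Let the $x_n$ be i.i.d. with a distribution not concentrated on a proper subspace. Alternatively, let them take finitely many values, spanning $\mathbb R^p$, with positive limiting frequencies. If $h/N\to\alpha$, then almost surely $TL_h$ exists for large $N$ and converges to $\beta_0$.*

*(b) For any fixed $u_1,\dots,u_N$, the bound (1) holds at every sample in $\mathcal Y^N$, with replacements in $\mathcal Y$.*

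**Proof.** (a) Set
$$Q_N(\beta):=\frac1N\sum_{n=1}^h(l_{(n)}(\beta)-q),\qquad M_N(\beta):=\frac1N\sum_{n=1}^N\min\{l_n(\beta)-q,0\}.$$
Then $N(Q_N-M_N)$ is the sum of $|l_{(n)}-q|$ over the $n\le h$ with $l_{(n)}>q$ and the $n>h$ with $l_{(n)}<q$. At $\beta_0$, by (2) and the strong law, there are $o(N)$ such terms. Each is at most $|l_{(h)}(\beta_0)-q|$, which stays bounded. Hence $Q_N(\beta)\le Q_N(\beta_0)$ implies $M_N(\beta)\le M_N(\beta_0)+o(1)$.

Since $l_\theta$ is convex in $\theta$, the inequality $l_{g(x^\top\beta)}(y,u)<t$ says that $x^\top\beta$ lies in an interval determined by $(y,u,t)$. The summands of $M_N$ therefore form a VC-subgraph class. They are continuous in $\beta$ and have the integrable envelope $|q|+|K|-\log u$. By the Glivenko–Cantelli theorem (van der Vaart and Wellner 1996, Sections 2.4 and 2.6), $M_N$ converges almost surely and uniformly to
$$\bar M(\beta):=\int M\big(g(x^\top\beta_0),g(x^\top\beta)\big)\,\xi(dx).$$
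Here $\xi$ is the limiting distribution of the $x_n$. For a replicated design the theorem is applied at each support point.

It remains to show that the minimum of $\bar M$ at $\beta_0$ is well separated. By Lemma 2, the integrand of $\bar M(\beta_j)-\bar M(\beta_0)$ is nonnegative. If $\beta_j\to\beta\ne\beta_0$, it has a positive limit where $x^\top(\beta-\beta_0)\ne0$. If $|\beta_j|\to\infty$ and $\beta_j/|\beta_j|\to b$, it has a positive limit where $x^\top b\neq0$, because $M(\theta_0,\theta)\to0$ at the ends of $\Theta$ by (F1). Fatou's lemma completes the argument.

(b) Adding one constant makes the $l_n$ nonnegative for all samples and does not change $TL_h$. The sublevel sets are bounded by (F1), so (1) applies. ■

To satisfy (2), we compare one observation with the mean $\bar Y_k$ of $k$ independent observations. The Lebesgue density of $\bar Y_k$ is $f_{k,\theta}=L_\theta^k\,m_k$, where $m_k(y):=k\,m^{*k}(ky)$. Below, $k$ always ranges over $1,2,4,8,\dots$

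**Lemma 3.** *On $\mathcal Y$ we have $f_{k,\theta}(y)/f_{1,\theta}(y)=b_k(y)\,e^{-(k-1)D(y,\theta)}$, where $b_k$ is free of $\theta$ and $0<b_k\le k$.*

**Proof.** The identity holds with $b_k=e^{(k-1)\kappa^*}m_k/m$. For $f=f_{k,\theta}$, log-concavity and the Cauchy–Schwarz inequality give
$$f_{2k,\theta}(y)=2\int f(y+t)f(y-t)\,dt\le2f(y)\int\sqrt{f(y+t)f(y-t)}\,dt\le2f(y).$$
Hence $f_{k,\theta}\le kf_{1,\theta}$. Now take $\theta=\hat\theta(y)$, where $D=0$. ■

**Theorem 4.** *In every log-concave family, the term*
$$a(y,u)=\log\frac{m(y)}{m_2(y)}+\log u$$
*is Fisher consistent at every $\alpha\le1/2$, and the conclusions of Theorem 3 hold for these $\alpha$.*

**Proof.** With $R:=f_{2,\theta}/f_{1,\theta}\le2$ we have $l_\theta=\log(u/R)\ge\log u-\log2$. Take $q=\log\alpha$. Since $\alpha R\le1$ and $E_\theta R=1$,
$$P_\theta(l_\theta<q)=E_\theta[\alpha R]=\alpha,\qquad H(\theta,q)=E_\theta\int_0^{\alpha R}\Big(1-\frac u{\alpha R}\Big)du=\frac\alpha2 .\qquad■$$

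At the true parameter and the limiting threshold, this trimming is the rejection method of von Neumann (1951). A retained response is distributed like the mean of two responses. It is more concentrated, but its expectation is unchanged. Weighting by a power of the likelihood in order to reach another tractable model goes back to Windham (1995).

**Example 2 (Responses in the unit interval).** Let $m=1$ on $(0,1)$ and $\alpha=1/2$. Both usual choices of $a$ fail.

For the Lebesgue density we have $l_0\equiv0$, while $l_\theta\to-\infty$ in $P_\theta$-probability as $\theta\to-\infty$. So there is no common median.

For the deviance, $\kappa(\theta)\le\theta/2+\theta^2/24$ gives $D(y,0)\ge6(y-1/2)^2$, so the median at $\theta=0$ is at least $3/8$. As $\theta\to-\infty$, $D(Y,\theta)$ converges in distribution to $W-1-\log W$ with $W$ standard exponential. This limit is below $0.32$ on the event $0.4\le W\le2$, whose probability exceeds $0.53$. Again there is no common median.

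Theorem 4 provides, up to a constant, the consistent term $\log u-\log\min\{y,1-y\}$.

## 5 Log-concave models with a nonrandom additive term

Theorem 4 uses randomization and requires $\alpha\le1/2$. The second restriction matters in designed experiments, where (1) is maximized at $\alpha=(1+\lim\mathcal N(X)/N)/2$. Both restrictions can be removed. In this section $C$ denotes absolute constants which may change from line to line.

**Theorem 5.** *For every log-concave family and every $\alpha\in(0,1)$ there is a Borel function $c$ on $\mathcal Y$ with*
$$0\le c\le C+4\log\frac1{\alpha(1-\alpha)}$$
*such that $l_\theta(y)=D(y,\theta)-c(y)$ satisfies (2) with $q=0$. Hence $a=\kappa^*-c$ is Fisher consistent at $\alpha$, and the conclusions of Theorem 3 hold. The function $c$ does not depend on the design, the link or $\beta_0$.*

We think of $c(y)$ as a cut-off for $D$. At first the cut-off is random, and $\psi(y,d)$ is the probability that it exceeds $d$. Then (2) becomes a pair of linear equations for $\psi$. Using Lemma 3, we show that every small error in these equations can be corrected. This leaves enough room to remove the randomness step by step.

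Call a Borel function $\psi$ on $\mathcal Y\times[0,\infty)$ *smooth* if it is infinitely differentiable in $d$ and each $\partial_d^i\psi$, $i\ge0$, is bounded. Set
$$\tilde\psi(y,d):=\int_0^\infty e^{-t}\psi(y,d+t)\,dt,\qquad
\Gamma\psi(\theta):=\big(E_\theta\psi(Y,D),\ E_\theta\tilde\psi(Y,D)\big),$$
where $D=D(Y,\theta)$. For $\psi=1\{d<c(y)\}$ the same formulas give the pair $(P_\theta(l_\theta<0),H(\theta,0))$.

We use two kinds of norms for functions $F$ on $\Theta$. For $r$ times continuously differentiable $F$, let
$$\|F\|_r:=\max_{0\le i\le r}\ \sup_\theta|F^{(i)}(\theta)|/\sigma(\theta)^i .$$
Let $\mathcal A$ be the space of functions having a representation
$$F(\theta)=\sum_kE_\theta\varphi_k(\bar Y_k)\qquad\text{with finite cost}\qquad\sum_kk^2\|\varphi_k\|_\infty ,$$
and let $\|F\|_*$ be the infimum of the costs. Then $\sup|F|\le\|F\|_*$. On $\mathcal A^2$ we use the sum of the two norms.

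The first lemma says that smooth functions belong to $\mathcal A$. Its proof combines iterated bias correction (Hall and Martin 1988) with growing sample sizes, as in the Bernoulli factory of Keane and O'Brien (1994).

**Lemma 4.** $\|F\|_*\le C\|F\|_5$.

**Proof.** Set $B_kF(\theta):=E_\theta F(\hat\theta(\bar Y_k))$. We first show that, for an absolute constant $C_0\ge1$ and $1\le r\le5$,
$$\|F-B_kF\|_r\le C_0\|F\|_r,\qquad\|F-B_kF\|_{r-1}\le C_0k^{-1/2}\|F\|_r.\tag{5}$$

Let $\|F\|_r=1$ and fix $\theta_0$. Affine changes of $y$ preserve the norms, so we may assume $\mu(\theta_0)=0$ and $\sigma(\theta_0)=1$. By (F2), $|d\sigma/d\mu|=|\kappa'''|/(2\sigma^3)\le C$. Thus $1/2\le\sigma\le2$ at all means in $\mathcal Y$ within some absolute distance of $0$. There the derivatives of $F\circ\hat\theta$ up to order $r$ are bounded by $C$, again by (F2).

Write $F\circ\hat\theta=T+R$, where $T$ is the Taylor polynomial of degree $r-1$ at $0$. As $F$ is bounded, $|R(y)|\le C|y|^r$ on all of $\mathcal Y$. We have
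$$F-B_kF=R(\mu(\theta))-E_\theta R(\bar Y_k)+\big[T(\mu(\theta))-E_\theta T(\bar Y_k)\big].$$
Consider the $i$-th derivatives of these three terms at $\theta_0$, for $i\le r$.

- For the first term, the derivative vanishes if $i<r$ and is bounded by $C$ if $i=r$.
- For the second, we use $|\partial_\theta^iL_\theta^k(y)|\le Ck^{i/2}(1+\sqrt k|y|)^iL_\theta^k(y)$ at $\theta_0$. By (F2), applied to $\sqrt k\,\bar Y_k$, the derivative is bounded by $Ck^{(i-r)/2}$.
- The third term is $-\sum_{j=2}^4T^{(j)}(\mu)\,E_\theta(\bar Y_k-\mu)^j/j!$. The central moments are $\kappa''/k$, $\kappa'''/k^2$ and $\kappa^{(4)}/k^3+3(\kappa'')^2/k^2$. So the derivative is bounded by $C/k$.

This proves (5).

Now fix a power of two $J\ge4C_0^2$. Set $F_0:=F$ and $F_{j+1}:=F_j-B_{J^j}F_j$. The first inequality in (5) gives $\|F_j\|_5\le C_0^j\|F\|_5$. Using the second one in the last five steps gives
$$\|F_j\|_0\le C_0^j\,J^{-5(j-5)/2}\|F\|_5\qquad(j\ge5).$$
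Hence $F=\sum_{j\ge0}B_{J^j}F_j$. This representation has cost $\sum_jJ^{2j}\|F_j\|_0\le C\|F\|_5$, because $C_0J^{-1/2}\le1/2$. ■

**Lemma 5.** *For smooth $\psi$ we have $\|\Gamma\psi\|_*\le C|\psi|$, where*
$$|\psi|:=\max_{0\le i\le5}\ \sup_{y,d}\ e^{-d/4}|\partial_d^i\psi(y,d)| .$$

**Proof.** Let $Z=(y-\mu)/\sigma$. We have $L_\theta=e^{\kappa^*-D}$ and $\partial_\theta D=-\sigma Z$, and $|\partial_\theta^jD|=|\kappa^{(j)}|\le C\sigma^j$ for $2\le j\le5$. By the chain rule, for $i\le5$,
$$\big|\partial_\theta^i[\psi(y,D)L_\theta(y)]\big|\le C|\psi|\,\sigma^i(1+|Z|)^ie^{D/4}L_\theta(y).$$
By (F3), $E_\theta e^{D/2}\le3$. So (F2) and the Cauchy–Schwarz inequality give $\|E_\theta\psi(Y,D)\|_5\le C|\psi|$. The same applies to $\tilde\psi$, since $|\tilde\psi|\le\frac43|\psi|$. Now use Lemma 4. ■

Let $V$ be a random variable with an infinitely differentiable density supported in $[0,1]$, and set $\chi(x):=P(V<-x)$. This function is nonincreasing, equals $1$ for $x\le-1$ and vanishes for $x\ge0$. Let $\mathcal S_K$ be the convex set of smooth $\psi$ which take values in $[0,1]$, are nonincreasing in $d$, and vanish for $d\ge K$. Put
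$$\eta:=\tfrac15\min\{\alpha,1-\alpha\},\qquad\rho:=\eta/12,\qquad v:=(\alpha,\ \alpha-\eta),$$
where $v$ is regarded as a pair of constant functions.

**Lemma 6.** *For some $K\le C+4\log(1/\eta)$, the closure of $\Gamma(\mathcal S_K)$ in $\mathcal A^2$ contains the open ball with centre $v$ and radius $\rho$.*

**Proof.** For bounded Borel $\varphi$, set $\psi_{k,\varphi}(y,d):=\varphi(y)b_k(y)e^{-(k-1)d}$ and $F(\theta):=E_\theta\varphi(\bar Y_k)$. By Lemma 3,
$$\Gamma\psi_{k,\varphi}=(F,\ F/k).$$
Since $\bar Y_{2k}$ is sufficient, conditioning on it gives $F(\theta)=E_\theta\bar\varphi(\bar Y_{2k})$ with $\|\bar\varphi\|_\infty\le\|\varphi\|_\infty$. Therefore
$$(F,0)=\Gamma(2\psi_{2k,\bar\varphi}-\psi_{k,\varphi}),\qquad(0,F)=2k\,\Gamma(\psi_{k,\varphi}-\psi_{2k,\bar\varphi}).\tag{6}$$

Let $z\in\mathcal A^2$ have representations with finitely many terms and total cost below $2\rho$. By (6), $z=\Gamma\sum_k\psi_{k,\varphi_k}$ for a finite sum with $\sum_kk\|\varphi_k\|_\infty\le6\cdot2\rho=\eta$. We make the coefficients nonnegative by adding constants. Set
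$$S:=\sum_k\|\varphi_k\|_\infty,\qquad S':=\sum_k\|\varphi_k\|_\infty/k,$$
$$A_1:=\alpha-2\eta+S-2S',\qquad A_2:=2\eta-2(S-S').$$
Then $0\le S'\le S\le\eta$, so $0\le A_1\le\alpha-\eta$ and $0\le A_2\le2\eta$. Define
$$\psi:=\psi_{1,A_1}+\psi_{2,A_2}+\sum_k\psi_{k,\;\varphi_k+\|\varphi_k\|_\infty}.$$
This function is smooth, nonnegative and nonincreasing in $d$. Since $b_k\le k$, it is bounded by $A_1+2A_2+2\eta\le\alpha+5\eta\le1$. Moreover,
$$\Gamma\psi=(A_1+A_2+S,\ A_1+A_2/2+S')+z=v+z.$$

It remains to truncate. For each $y$, $\psi$ is a combination of the functions $e^{-(k-1)d}$ with nonnegative coefficients of sum at most one. Hence $|\partial_d^i\psi|\le C$ for $d\ge1$ and $i\le5$. For $K\ge2$, the function $\psi(y,d)\chi(d-K)$ belongs to $\mathcal S_K$, and by Lemma 5 its image under $\Gamma$ is within $Ce^{-K/4}$ of $v+z$. Choose $K\le C+4\log(1/\eta)$ so that this distance is at most $\rho$.

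The pairs $z$ considered are dense in the ball of radius $2\rho$. So every linear functional $\lambda$ of norm one on $\mathcal A^2$ satisfies
$$\sup_{\psi\in\mathcal S_K}\lambda(\Gamma\psi)\ge\lambda(v)+2\rho-\rho .$$
As $\Gamma(\mathcal S_K)$ is convex, the Hahn–Banach theorem gives the assertion. ■

Fix this $K$, and let $P$ be one member of the family. Each $\psi\in\mathcal S_K$ defines probability measures $\Lambda_y$ on $[0,K]$ by $\Lambda_y((d,\infty))=\psi(y,d)$ for $d\ge0$. For Borel $c:\mathcal Y\to[0,K]$ and $s>0$, put
$$\chi_{c,s}(y,d):=\chi\big((d-c(y))/s\big).$$
This element of $\mathcal S_K$ corresponds to the nearly nonrandom cut-off $(c(y)-sV)_+$. The next lemma is an approximate elimination of randomization in the sense of Dvoretzky, Wald and Wolfowitz (1951).

**Lemma 7.** *Let $\psi\in\mathcal S_K$, let $c_0:\mathcal Y\to[0,K]$ be Borel, and let $\delta>0$. Then there are a Borel function $c:\mathcal Y\to[0,K]$ and $s\in(0,\delta)$ with*
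$$\|\Gamma\chi_{c,s}-\Gamma\psi\|_*<\delta,\qquad\int|c-c_0|\,dP\le\iint|t-c_0(y)|\,\Lambda_y(dt)\,P(dy)+\delta.$$

**Proof.** Set
$$\psi_1(y,d):=\int\chi((d-t)/s)\,\Lambda_y(dt)=E\,\psi(y,d+sV).$$
Then $|\psi_1-\psi|=O(s)$. With $s$ fixed, round $t$ to a finite grid $t_1,\dots,t_r$ in $[0,K]$. This gives
$$\psi_2(y,d)=\sum_{i=1}^r\pi_i(y)\,\chi((d-t_i)/s)$$
with probabilities $\pi_i(y)$, and $|\psi_2-\psi_1|$ tends to zero with the mesh. By Lemma 5 we can choose $s<\delta$ and a mesh below $\delta/2$ such that $\|\Gamma\psi_2-\Gamma\psi\|_*<\delta/2$.

Partition $\mathcal Y$ into intervals $\mathcal Y_1,\mathcal Y_2,\dots$ with compact closures in $\mathcal Y$. Cut $\mathcal Y_j$ into $n_j$ intervals of equal length. Divide each such interval $I$ into pieces of lengths $\int_I\pi_i(y)\,dy$, and put $c=t_i$ on the $i$-th piece. As $n_j\to\infty$,
$$\int_{\mathcal Y_j}\big(1\{c=t_i\}-\pi_i\big)\,f\,dy\to0\tag{7}$$
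for uniformly continuous $f$. By approximation, (7) holds for all $f\in L^1(\mathcal Y_j)$, uniformly on compact subsets of this space.

Let $\Delta_j$ be the contribution of $\mathcal Y_j$ to one component of $\Gamma\chi_{c,s}-\Gamma\psi_2$. This function and its first five derivatives are finite sums of integrals (7) with $f(y)=G(y,\theta)m(y)$. Here $G$ is continuous on $\overline{\mathcal Y}_j\times\Theta$ and vanishes when $D(y,\theta)\ge K$. By (F1), it vanishes for $\theta$ outside a compact subset of $\Theta$. On that subset $\sigma$ is bounded away from zero, and the functions $f$ form a compact subset of $L^1(\mathcal Y_j)$. Hence $\|\Delta_j\|_5\to0$ as $n_j\to\infty$.

Thus $\sum_j\|\Delta_j\|_5$ can be made arbitrarily small for both components, and Lemma 4 gives the first assertion. For the second, we also take $n_j$ so large that the integrals (7) with $f=|t_i-c_0|\,dP/dy$ add up, over $i$, to at most $2^{-j-1}\delta$. ■

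The final step alternates exact correction of the error with finer oscillation, in the manner of Nash (1954).

**Proof of Theorem 5.** Let $\gamma_j=2^{-j}$. We construct Borel functions $c_j:\mathcal Y\to[0,K]$ and numbers $0<s_j\le\gamma_j$ such that $e_j:=\Gamma\chi_{c_j,s_j}-v$ satisfies
$$\|e_j\|_*<\gamma_j\rho,\qquad\int|c_{j+1}-c_j|\,dP\le(K+2)\gamma_j.\tag{8}$$

Lemmas 6 and 7 provide $c_1$ and $s_1$. Given $c_j$ and $s_j$, the point $v-\gamma_j^{-1}(1-\gamma_j)e_j$ lies in the ball of Lemma 6. Hence there is $\psi^\circ\in\mathcal S_K$ such that
$$\psi:=(1-\gamma_j)\chi_{c_j,s_j}+\gamma_j\psi^\circ\qquad\text{satisfies}\qquad\|\Gamma\psi-v\|_*<\gamma_{j+1}\rho/2 .$$
For this $\psi$ we have $\int|t-c_j(y)|\,\Lambda_y(dt)\le s_j+\gamma_jK$. Lemma 7, with $c_0=c_j$ and $\delta=\gamma_{j+1}\rho/2$, provides $c_{j+1}$ and $s_{j+1}$ as required.

By (8), $c_j$ converges $P$-almost everywhere to $c:=\limsup_jc_j$. All $P_\theta$ are equivalent to $P$. So, for every $\theta$ and $P_\theta$-almost surely,
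$$1\{D<c\}\le\liminf_j\chi_{c_j,s_j}(Y,D)\le\limsup_j\chi_{c_j,s_j}(Y,D)\le1\{D\le c\},$$
$$\lim_j\tilde\chi_{c_j,s_j}(Y,D)=(1-e^{D-c})_+ .$$
Since $e_j\to0$ uniformly, Fatou's lemma and dominated convergence give
$$P_\theta(D<c)\le\alpha\le P_\theta(D\le c),\qquad H(\theta,0)=\alpha-\eta .$$
This is (2). The bound on $c$ follows from Lemma 6, and Theorem 3 applies because $l_\theta\ge-K$. ■

For a replicated design as in Theorem 3, $\mathcal N(X)/N$ has a limit below one. Theorem 5 therefore applies to $h=\lfloor(N+\mathcal N(X)+1)/2\rfloor$. It gives a strongly consistent TL estimator with breakdown point at least $\frac1N\lfloor(N-\mathcal N(X)+1)/2\rfloor$, which is the optimal value for regression equivariant estimators in linear models (Müller 1995).

The theorem can also be read as a statement about the scale of measurement. The map $y\mapsto\int_{y_0}^y e^{\kappa^*(t)-c(t)}m(t)\,dt$ is strictly increasing and locally bi-Lipschitz, and the transformed response has Lebesgue density $e^{-l_\theta}$. On this scale the ordinary TL estimator is consistent at the given $\alpha$.

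We have shown only that $c$ is bounded and measurable, and the proof gives no convenient formula for it. We have not determined which families admit a continuous $c$, nor which continuous families without log-concavity admit a consistent term.

## References

Awasthi, P., Das, A., Kong, W. and Sen, R. (2022). Trimmed maximum likelihood estimation for robust learning in generalized linear models. arXiv:2206.04777.

Bar-Lev, S. K., Bshouty, D. and Letac, G. (2002). Normal, gamma and inverse-Gaussian are the only NEFs where the bilateral UMPU and GLR tests coincide. *Ann. Statist.* **30**, 1524-1534.

Barndorff-Nielsen, O. (1978). *Information and Exponential Families in Statistical Theory.* Wiley, Chichester.

Bianco, A. M., García Ben, M. and Yohai, V. J. (2005). Robust estimation for linear regression with asymmetric errors. *Canad. J. Statist.* **33**, 511-528.

Cantoni, E. and Ronchetti, E. (2001). Robust inference for generalized linear models. *J. Amer. Statist. Assoc.* **96**, 1022-1030.

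Čížek, P. (2008a). General trimmed estimation: robust approach to nonlinear and limited dependent variable models. *Econometric Theory* **24**, 1500-1529.

Čížek, P. (2008b). Robust and efficient adaptive estimation of binary-choice regression models. *J. Amer. Statist. Assoc.* **103**, 687-696.

Daniels, H. E. (1980). Exact saddlepoint approximations. *Biometrika* **67**, 59-63.

Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.* **22**, 1-21.

Eguchi, S. and Kano, Y. (2001). Robustifying maximum likelihood estimation. *Research Memorandum 802, Institute of Statistical Mathematics, Tokyo.*

Hadi, A. S. and Luceño, A. (1997). Maximum trimmed likelihood estimators: a unified approach, examples, and algorithms. *Comput. Statist. Data Anal.* **25**, 251-272.

Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. *Biometrika* **75**, 661-671.

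Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* **4**, 213-219.

Kobayashi, M. and Watanabe, K. (2020). Unbiased estimation equation under $f$-separable Bregman distortion measures. arXiv:2010.12286.

Kobayashi, M. and Watanabe, K. (2024). Unbiased estimating equation on inverse divergence and its conditions. arXiv:2404.16519.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30**, 307-358.

Müller, Ch. H. (1995). Breakdown points for designed experiments. *J. Statist. Plann. Inference* **45**, 413-427.

Müller, Ch. H. and Neykov, N. (2003). Breakdown points of trimmed likelihood estimators and related estimators in generalized linear models. *J. Statist. Plann. Inference* **116**, 503-519.

Nash, J. (1954). $C^1$ isometric imbeddings. *Ann. of Math.* **60**, 383-396.

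Rousseeuw, P. J. (1984). Least median of squares regression. *J. Amer. Statist. Assoc.* **79**, 871-880.

Valdora, M. and Yohai, V. (2026). Robust estimation in generalized linear models based on the normal quantiles of the probability integral transformation. arXiv:2608.29385.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Vandev, D. and Neykov, N. (1998). About regression estimators with high breakdown point. *Statistics* **32**, 111-129.

von Neumann, J. (1951). Various techniques used in connection with random digits. *Nat. Bur. Standards Appl. Math. Ser.* **12**, 36-38.

Windham, M. P. (1995). Robustifying model fitting. *J. R. Statist. Soc. B* **57**, 599-609.
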